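# Root-n Identification of Noninvertible Wiener Systems with Internal Noise of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

*Abstract—* **A Wiener system with noise between its two subsystems, and none at the output, is identified. The input is white, with an unknown, mildly regular density that is positive on the whole line. The noise is independent of the input and bounded in the mean. Its distribution is unknown, and it need not be stationary. The characteristic is piecewise monotone, with an unknown number of pieces, and at least one of its two tails is not eventually constant. It is shown to be identifiable up to the unavoidable scale and shift of its argument. In any bounded range of output values that stays away from its limits at infinity, the points at which it crosses a given level are estimated at the parametric rate $n^{-1/2}$. If its derivative is locally Lipschitz, the characteristic is recovered in that range uniformly at the same rate. Each term of a summable impulse response with known delay is also estimated at this rate. Examples show that the rate cannot be improved, and that identifiability can fail without the condition on the tails or on the support of the input.**

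## I. Introduction

A Wiener system is a linear dynamic subsystem followed by a memoryless nonlinearity. When noise enters between the two, the argument of the nonlinearity cannot be computed even if the linear part is known. Regressing the output on the input then returns only a blurred copy of the characteristic.

Greblicki [7], [8] avoided the blur by regressing in the opposite direction. If the input and the noise are Gaussian and the characteristic is invertible, the conditional mean of an input sample given the output is proportional to the inverse of the characteristic. For twice differentiable characteristics, he obtained the rate $n^{-1/4}$ with orthogonal series and $n^{-1/3}$ with kernels. The paper [8] closes by measuring these rates against the parametric $n^{-1/2}$, and leaves its estimate of the impulse response unanalyzed. This raises the question of whether invertibility, Gaussian distributions, and the loss in rate are inherent in the problem.

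Later work removes one restriction at the price of another. Greblicki [9] admits noninvertible characteristics, but keeps Gaussian signals and recovers the invertible part. Greblicki [10], Mzyk [15], and Pawlak *et al.* [16] admit non-Gaussian inputs and noninvertible characteristics, but place the noise at the output. Hagenblad *et al.* [11] treat internal noise parametrically. Bai and Reyland [1] study what must be known about the nonlinearity in order to identify the linear part.

The closest results come from statistics. For independent observations of $Y=m(U+\xi)$, with the distribution of $\xi$ unknown, Horowitz [13] and Ye and Duan [23] reach the rate $n^{-1/2}$; see also Chiappori *et al.* [3]. Their methods require $m$ to be monotone. For nonmonotone $m$, the model is a regression with Berkson errors. It has been studied, with output noise present, when the distribution of $\xi$ is known, Delaigle *et al.* [5], or when an additional instrument is observed, Schennach [18]. We know of no earlier result giving the parametric rate when $m$ is noninvertible and the distribution of $\xi$ is unknown.

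We obtain this rate for piecewise monotone characteristics under the conditions of Section II. They cover every nonconstant polynomial, of unknown degree. The algorithm is given neither the number of branches, nor the input density, nor any model of the noise or the dynamics. The results on the nonlinearity also hold for nonlinear dynamics and under feedback, provided that the newest input sample enters additively and the internal signal is bounded in the mean.

As in [8], we use a single input sample as the regressor and treat everything else as noise. The new step is to regard each output level as a separate channel. As a function of the input sample, the probability that the output is below a level has a derivative that is a blurred train of spikes. The spikes lie at the points where the characteristic crosses the level. The blur is unknown, but it is the same for all levels, so it can be eliminated by the cross-relation of blind channel identification, Xu *et al.* [22]; for spike trains see [14], [17].

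The cross-relation determines the channels only up to a common factor, and this ambiguity does occur (Example 2). We remove it with a level that has one isolated crossing. This also gives a Lipschitz stability bound that is uniform in the blur and remains valid when crossings collide.

## II. The Identification Problem

We observe $(U_i,Y_i)$, $i=1,\dots,n$, from the system

$$V_i=\sum_{j=0}^{\infty}\lambda_jU_{i-j}+Z_i,\qquad Y_i=m(V_i). \tag{2.1}$$

The input is i.i.d., and the noise $\{Z_i\}$ is independent of it. As in [8], the delay is known and the gain cannot be separated from $m$, so we relabel and rescale to have $\lambda_0=1$. A constant can also be moved between $Z_i$ and the argument of $m$. Hence $m$ can be recovered only up to a translation.

Until Section VI, we use only that

$$V_i=U_i+\xi_i,\qquad Y_i=m(V_i), \tag{2.2}$$

where, for some increasing $\sigma$-fields $\mathcal F_i$,

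$$U_i\text{ is }\mathcal F_i\text{-measurable and independent of }\mathcal F_{i-1},\qquad \xi_i\text{ is }\mathcal F_{i-1}\text{-measurable}. \tag{2.3}$$

For (2.1), let $\mathcal F_i$ be generated by the whole noise sequence and the inputs up to time $i$. In general, $\xi_i$ may depend in any way on the noise and on past inputs and outputs.

The $U_i$ have a common density $p$ such that

$$p\text{ is bounded and positive},\quad 1/p\text{ has locally bounded variation},\quad E|U_i|<\infty. \tag{2.4}$$

Moreover,

$$m\text{ is piecewise monotone}. \tag{2.5}$$

This means that finitely many *break points* cut the line into open intervals, the *pieces*, on each of which $m$ is monotone. Discontinuities and flat parts are allowed. Conditions (2.2)–(2.5) are assumed throughout.

We fix a bounded interval $D=(\alpha,\beta)$ of output values and estimate the part of the characteristic that lies in it,

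$$m_D(v)=\min\{\beta,\max\{\alpha,m(v)\}\}.$$

The following conditions are invoked where needed:

$$m\text{ is constant on no left half-line, or }m\text{ is constant on no right half-line}; \tag{2.6}$$

$$m(-\infty)\notin[\alpha,\beta]\quad\text{and}\quad m(\infty)\notin[\alpha,\beta]; \tag{2.7}$$

$$n^{-1}\sum_{i=1}^n|\xi_i|=O_P(1). \tag{2.8}$$

Condition (2.6) holds if $m$ is strictly monotone on its pieces. If $|m(v)|\to\infty$ as $|v|\to\infty$, then (2.7) holds for every $D$. For (2.1), condition (2.8) holds if $\sum|\lambda_j|<\infty$ and $n^{-1}\sum|Z_i|=O_P(1)$.

A *step set* $A$ is a set whose indicator $I_A$ is a right-continuous step function with finitely many jumps. The derivative of $I_A$ is a measure $\nu_A$ with alternating atoms $\pm1$. Let $A(y)$ be the step set that differs from $\{m\le y\}$ in finitely many points. Its jumps are the *crossings* of the level $y$. If $m$ is continuous and $y$ is not taken at a break point or on a flat part, they form the set $m^{-1}(y)$. If $m$ has $q$ pieces, each level has at most $2q$ crossings.

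For a probability distribution $\mu$, with reflection $\check\mu$, put

$$g_{A,\mu}(u)=\int I_A(u+z)\,\mu(dz)=(I_A*\check\mu)(u).$$

If $\xi$ has distribution $\mu$, then $P\{m(u+\xi)\le y\}=g_{A(y),\mu}(u)$ for almost all $u$.

We shall repeatedly use the following fact:

$$T*\mu=0\ \text{ implies }\ T=0, \tag{2.9}$$

for every compactly supported Schwartz distribution $T$ and every finite positive measure $\mu\ne0$. Indeed, the Fourier transform of $T$ is entire, and that of $\mu$ does not vanish near the origin.

*Theorem 1:* Let $m$ satisfy (2.6), let $\tilde m$ be piecewise monotone, and let $\xi,\tilde\xi$ be any random variables. Suppose that $m(u+\xi)$ and $\tilde m(u+\tilde\xi)$ have the same distribution for almost all $u$. Then, for some $a$, $\tilde m=m(\cdot+a)$ almost everywhere, and $\tilde\xi$ is distributed as $\xi-a$.

The theorem is the following lemma applied to the sublevel sets of $\tilde m$.

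*Lemma 1:* Let $m$ satisfy (2.6). Let $\tilde A(y)$, for rational $y$, be step sets. Suppose that, for some $T$, each has at most one jump in $(-\infty,-T)$ and at most one in $(T,\infty)$. If $g_{A(y),\mu}=g_{\tilde A(y),\tilde\mu}$ almost everywhere for all rational $y$, then, for some $a$, $\tilde A(y)=A(y)-a$ for all rational $y$, and $\tilde\mu$ is $\mu$ translated by $-a$.

*Proof:* By symmetry, suppose that $m$ is constant on no left half-line. Then there are rational levels whose leftmost crossing lies arbitrarily far to the left.

Write $\nu_y=\nu_{A(y)}$ and $\tilde\nu_y=\nu_{\tilde A(y)}$. Differentiation gives

$$\nu_y*\check\mu=\tilde\nu_y*\check{\tilde\mu}. \tag{2.10}$$

By (2.9), $\nu_y=0$ exactly when $\tilde\nu_y=0$. For any two rational levels $y,z$, (2.10) gives $(\tilde\nu_y*\nu_z-\nu_y*\tilde\nu_z)*\check\mu=0$. Hence we obtain the cross-relation

$$\tilde\nu_y*\nu_z=\nu_y*\tilde\nu_z. \tag{2.11}$$

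For levels with crossings, let $l(y)$ and $\tilde l(y)$ be the leftmost atoms of $\nu_y$ and $\tilde\nu_y$. The leftmost atoms in (2.11) give $\tilde l(y)+l(z)=l(y)+\tilde l(z)$. Thus $l(y)-\tilde l(y)$ is a constant $a$. After translating $\tilde A(y)$ and $\tilde\mu$, we may assume that $a=0$. Enlarge $T$ so that the hypothesis still holds and $[-T,T]$ contains the break points of $m$.

Fix $y$, and choose $z$ with $l(z)$ far to the left of $-T$. All the other atoms of $\nu_z$ and $\tilde\nu_z$ lie in $[-T,\infty)$. If $l(z)$ is far enough, the terms of (2.11) produced by the atom at $l(z)$ lie to the left of all the other terms on both sides. Comparing them gives $\tilde\nu_y=\pm\nu_y$.

With the minus sign, (2.10) reads $\nu_y*(\check\mu+\check{\tilde\mu})=0$, so that $\nu_y=0$. In either case, $\tilde\nu_y=\nu_y$. The Fourier transform of a nonzero $\nu_y$ has isolated zeros, and so (2.10) gives $\tilde\mu=\mu$. Finally, $I_{A(y)}-I_{\tilde A(y)}$ is a constant whose convolution with $\check\mu$ is zero. ■

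## III. The Algorithm

We measure how well a step set $A$ and a distribution $\mu$ explain the data at the level $y$ by

$$d_n(y,A,\mu)=\sup_x\left|\frac1n\sum_{i=1}^nI(U_i\le x)\big[I(Y_i\le y)-g_{A,\mu}(U_i)\big]\right|.$$

The algorithm is of the minimum distance type, Wolfowitz [21]. Like that of Davies and Kovac [4], it looks for the simplest model that agrees with the data within a tolerance.

A *template* $\theta$ consists of a reference level $y_0$, positive integers $N$ and $R$, a closed interval $J\subset[-R,R]$ of length $|J|$, and numbers $\sigma\in\{0,1\}$ and $\sigma_0\in\{-1,1\}$. It defines two classes of step sets with at most $N$ jumps.

- A set is in $\mathcal A_\theta$ if all its jumps lie in $J$ and its indicator equals $\sigma$ to the left of $J$.
- A set is in $\mathcal B_\theta$ if it has a jump of sign $\sigma_0$ at the origin and all its other jumps satisfy $|J|+2\le|v|\le R$.

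Both classes are closed under almost everywhere convergence of indicators. We say that $m$ *fits* $\theta$ if $A(y_0)\in\mathcal B_\theta$ and $A(y)\in\mathcal A_\theta$ for all $y\in D$. Section V shows how to choose the template from the data.

*Lemma 2:* Under (2.6) and (2.7), some translate of $m$ fits a template in which $y_0$ is rational and $J$ has integer endpoints.

*Proof:* By (2.7), the crossings of all levels in $D$ lie in a bounded interval $J_0$. To the left of $J_0$, the indicators of the sets $A(y)$, $y\in D$, have a common value.

By (2.6), some rational level $y_0$ has a crossing $a$ in an outer piece, at distance at least $|J_0|+4$ from every break point. Its other crossings are at least as far from $a$. Choose $J\supset J_0-a$ with integer endpoints and $|J|\le|J_0|+2$. Then $m(\cdot+a)$ fits the resulting template if $N$ and $R$ are large. ■

Given $\theta$, put $\varepsilon_n=n^{-1/3}$. For $y\in D$ and $0\le k\le N$, let

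$$r_k(y)=\inf\,\max\{d_n(y,A,\mu),\,d_n(y_0,B,\mu)\}. \tag{3.1}$$

The infimum is over $A\in\mathcal A_\theta$ with at most $k$ jumps, $B\in\mathcal B_\theta$, and all probability distributions $\mu$.

Let $\hat k(y)$ be the least $k$ with $r_k(y)\le\varepsilon_n$, or $N$ if there is none. Choose a triple $(A,B,\mu)$ that attains $r_{\hat k(y)}(y)$ within $1/n$, and call its first member $\hat A(y)$. We make the same choice for all $y$ with the same set $\{i:Y_i\le y\}$. The jumps of $\hat A(y)$ estimate the crossings of $y$, and

$$\hat m(v)=\alpha+\int_\alpha^\beta I\big(v\notin\hat A(y)\big)\,dy \tag{3.2}$$

estimates $m_D(v)$. Our bounds hold for every admissible choice of minimizers, so probabilities may be read as outer probabilities if measurability is in doubt.

In the analysis, the role of the noise distribution is played by $\mu_n$, the empirical distribution of the unobserved $\xi_1,\dots,\xi_n$. For bounded $h$, put

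$$\|h\|_*=\sup_x\left|\int_{-\infty}^xh(u)p(u)\,du\right|.$$

For smooth, compactly supported $f$, integration by parts gives

$$\left|\int fh\,du\right|\le \mathrm{TV}(f/p)\,\|h\|_*, \tag{3.3}$$

where TV denotes total variation. All the randomness will be controlled by

$$\delta_n(R)=\sup_{x,H}\left|\frac1n\sum_{i=1}^n\big[I(U_i\le x,V_i\in H)-P\{U_i\le x,V_i\in H\mid\mathcal F_{i-1}\}\big]\right|. \tag{3.4}$$

Here $x\le\infty$, and $H$ is the whole line or a left half-line, open or closed, with endpoint in $[-R,R]$. We allow $R=\infty$.

*Lemma 3:* The following holds almost surely, simultaneously for all $y$, $A$, and $\mu$. If $A(y)$ has at most $N$ jumps, all in $[-R,R]$, and $A$ has at most $N$ jumps, then

$$\Big|\,d_n(y,A,\mu)-\|g_{A(y),\mu_n}-g_{A,\mu}\|_*\Big|\le3(N+1)\delta_n(R).$$

*Proof:* Almost surely, no $V_i$ is a break point. Then $I(Y_i\le y)$ is a signed sum of at most $N+1$ terms $I(V_i\in H)$, with $H$ as in (3.4). By (2.3), the average of $I(U_i\le x)I(Y_i\le y)$ is therefore within $(N+1)\delta_n(R)$ of

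$$\frac1n\sum_{i=1}^n\int_{-\infty}^xI_{A(y)}(u+\xi_i)p(u)\,du=\int_{-\infty}^xg_{A(y),\mu_n}\,p\,du.$$

For each $z$, the set $\{u\le x:u+z\in A\}$ consists of at most $N+1$ intervals. Its empirical and true probabilities differ by at most $2(N+1)\delta_n(R)$. Integrating with respect to $\mu(dz)$ completes the proof. ■

## IV. The Algorithm with a Known Template

Let $\mathcal P_M$ be the class of probability distributions with $\mu([-M,M])\ge1/M$.

*Theorem 2:* Let $m$ fit $\theta$, and let $M\ge1$, $0<\rho\le1$, and $\Lambda>0$. There are $c,C>0$, depending only on $\theta,p,M,\rho,\Lambda$, such that, for $1\le t\le cn^{1/6}$, the following statements hold on the event $\{\mu_n\in\mathcal P_M\}$, outside a set of probability at most $e^{-t}$.

(a) For every $y\in D$ whose crossings $a_1<\dots<a_k$ are at least $\rho$ apart, $\hat A(y)$ has exactly $k$ jumps $\hat a_1<\dots<\hat a_k$, and

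$$\max_j|\hat a_j-a_j|\le Ct\,n^{-1/2}.$$

(b) Suppose that $m$ is continuous and its break points are at least $\rho$ apart. Suppose also that, on $J$, its derivative is bounded by $\Lambda$ and Lipschitz with constant $\Lambda$. Then

$$\sup_v|\hat m(v)-m_D(v)|\le Ct^2n^{-1/2}.$$

The bounds are uniform over the characteristics described and over all sequences $\{\xi_i\}$ satisfying (2.3). A fixed fraction of the $\xi_i$ must lie in a fixed interval, and the others may be arbitrarily large. Part (b) includes the extrema of $m$, where crossings merge and the inverse is singular.

The proof rests on a deterministic lemma. For a finite signed measure $\nu$, let $\|\nu\|_{(s)}$ be the supremum of $|\int\psi\,d\nu|$ over smooth $\psi$ whose derivatives of orders $0,\dots,s$ are bounded by one. Fix a smooth probability density $\phi$ supported in $[-1,1]$. Below, $C$ may change from line to line.

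*Lemma 4:* Let $s=2N^2$. There is $C=C(\theta,p,M)$ such that

$$\|\nu_A-\nu_{\tilde A}\|_{(s)}\le C\max\big\{\|g_{A,\mu}-g_{\tilde A,\tilde\mu}\|_*,\ \|g_{B,\mu}-g_{\tilde B,\tilde\mu}\|_*\big\}$$

for all $A,\tilde A\in\mathcal A_\theta$, all $B,\tilde B\in\mathcal B_\theta$, all $\mu\in\mathcal P_M$, and all probability distributions $\tilde\mu$.

*Proof:* Denote the maximum by $\eta$. Put $\kappa=\phi*\check\mu$ and $\tilde\kappa=\phi*\check{\tilde\mu}$. Let

$$e_A=\nu_A*\kappa-\nu_{\tilde A}*\tilde\kappa=\phi'*(g_{A,\mu}-g_{\tilde A,\tilde\mu}),$$

and define $e_B$ in the same way. By (3.3) and (2.4), both functions are bounded by a constant multiple of $\eta$ on any fixed bounded interval.

Now put $\Delta=\nu_{\tilde B}*\nu_A-\nu_{\tilde A}*\nu_B$. Then

$$\nu_{\tilde B}*e_A-\nu_{\tilde A}*e_B=\Delta*\kappa,$$

because the terms containing $\tilde\kappa$ cancel. The measures $\nu_{\tilde A}$ and $\nu_{\tilde B}$ have at most $N$ unit atoms, all in $[-R,R]$. Thus $|\Delta*\kappa|\le C\eta$ on any fixed bounded interval. Since $\Delta$ has at most $s$ atoms, all in $[-2R,2R]$, Lemma B1 gives $\|\Delta\|_{(s)}\le C\eta$.

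The atoms of $\nu_B$ and $\nu_{\tilde B}$ at the origin contribute $\sigma_0(\nu_A-\nu_{\tilde A})$ to $\Delta$. This measure is supported in $J$. By the definition of $\mathcal B_\theta$, the rest of $\Delta$ is supported at distance at least two from $J$. It remains to multiply each test function by a fixed smooth cutoff that equals one on $J$ and vanishes at distances greater than one from $J$. ■

*Proof of Theorem 2:* By Lemma A1, outside an event of probability at most $e^{-t}$,

$$3(N+1)\delta_n(R)+1/n\le\delta,\qquad\text{where }\delta=C_0tn^{-1/2}.$$

By taking $c$ small, we ensure that $\delta\le\varepsilon_n$ and that $n$ is as large as needed below.

Let $y\in D$ have $k$ crossings. The triple $(A(y),A(y_0),\mu_n)$ is admissible in (3.1), and Lemma 3 gives $r_k(y)\le\delta-1/n$. Hence $\hat k(y)\le k$. The value of the chosen triple in (3.1) is at most $2\varepsilon_n$, and it is at most $\delta$ if $\hat k(y)=k$. Lemmas 3 and 4 now yield

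$$\|\nu_{\hat A(y)}-\nu_{A(y)}\|_{(s)}\le\begin{cases}C\varepsilon_n&\text{always},\\ C\delta&\text{if }\hat k(y)=k.\end{cases} \tag{4.1}$$

Call $y$ *regular* if $a_{j+2}-a_j\ge\rho$ and $a_{j+1}-a_j\ge n^{-1/4}$ for all $j$. Let $w_j$ be the smaller of one and the distance from $a_j$ to the nearest other crossing. We have $\varepsilon_n=o(n^{-1/4})$. For regular $y$, the first bound in (4.1) and Lemma B2 therefore show that $\hat A(y)$ has $k$ jumps. Thus $\hat k(y)=k$, and the second bound with Lemma B2 gives

$$|\hat a_j-a_j|\le C\delta/w_j. \tag{4.2}$$

This proves (a).

We turn to (b). By continuity, $m(a_j)=y$ at every crossing. Also, $v\in A(y)$ is equivalent to $m(v)\le y$ whenever $y\ne m(v)$. By (3.2), $|\hat m(v)-m_D(v)|$ is at most the Lebesgue measure of

$$S(v)=\{y\in D:\ I_{\hat A(y)}(v)\ne I_{A(y)}(v)\}.$$

First consider the levels that are not regular. Across three consecutive crossings, $m$ goes down, up, and down, or the reverse. A continuous function needs two break points to do so. Hence $a_{j+2}-a_j\ge\rho$ for every level.

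A level that is not regular thus has two crossings at a distance $w<n^{-1/4}$. The closed interval between them contains a break point $b$ and, by Rolle's theorem, a zero of $m'$. Therefore $|y-m(b)|\le\Lambda w^2$. There are at most $1+|J|/\rho$ break points in $J$, so these levels have total measure at most $Cn^{-1/2}$.

Next, let $y\in S(v)$ be regular. Then $v$ lies between $a_j$ and $\hat a_j$ for some $j$. Put $e=|\hat a_j-a_j|$. If $w_j=1$, then $|m(v)-y|\le\Lambda e\le C\delta$. If $w_j<1$, Rolle's theorem gives a zero of $m'$ within $w_j$ of $a_j$. By (4.2),

$$|m(v)-y|\le\Lambda e\,(w_j+e)\le C\big(\delta+\delta^2/w_j^2\big)\le Ct^2n^{-1/2}.$$

The regular levels in $S(v)$ thus lie in an interval of length $Ct^2n^{-1/2}$. The bound does not depend on $v$, and (b) follows. ■

## V. The Adaptive Algorithm

We now dispense with the template. List all templates with rational $y_0$ and integer endpoints of $J$ in a sequence $\theta_1,\theta_2,\dots$ in which each occurs infinitely often.

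Let $\mathcal C_j$ consist of the pairs $(\tilde m,\tilde\mu)$ such that $\tilde m$ has at most $j$ monotone pieces, $\tilde m$ fits $\theta_j$, and $\int|z|\,\tilde\mu(dz)\le j$. Write $\tilde A(y)$ for the step sets of $\tilde m$. We *accept* $j$ if some pair in $\mathcal C_j$ satisfies

$$\sup_{y}d_n\big(y,\tilde A(y),\tilde\mu\big)\le\varepsilon_n, \tag{5.1}$$

where $y$ runs over the whole line. The adaptive algorithm is that of Section III, run with the template of the first accepted $j\le n$. If there is no such $j$, it uses $\theta_1$. It requires only the data and the interval $D$.

*Theorem 3:* Let (2.6), (2.7), and (2.8) hold. There are random shifts $\tau_n=O_P(1)$ for which the adaptive algorithm has the following properties.

(a) Let $y\in D$ have crossings $a_1<\dots<a_k$. With probability tending to one, $\hat A(y)$ has exactly $k$ jumps, and

$$\hat a_j+\tau_n-a_j=O_P(n^{-1/2}),\qquad j=1,\dots,k.$$

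(b) If $m$ has a locally Lipschitz derivative, then

$$\sup_v|\hat m(v)-m_D(v+\tau_n)|=O_P(n^{-1/2}).$$

Part (a) is the counterpart of the estimation of $m^{-1}(y)$ in [8]. It recovers all branches of the inverse and needs no smoothness. If $|m(v)|\to\infty$ as $|v|\to\infty$, then (b), with $D$ large enough, recovers $m$ itself uniformly on any given bounded interval.

The point to be proved is that a wrong template cannot imitate the system.

*Lemma 5:* Let (2.6) hold, and suppose that no translate of $m$ fits $\theta_j$. For every $M$, there is $\gamma>0$ such that

$$\sup_y\|g_{A(y),\mu}-g_{\tilde A(y),\tilde\mu}\|_*\ge\gamma$$

for all $(\tilde m,\tilde\mu)\in\mathcal C_j$ and all $\mu$ with $\int|z|\,\mu(dz)\le M$.

*Proof:* Otherwise, the supremum tends to zero along a sequence $(\mu^l,\tilde m^l,\tilde\mu^l)$. Pass to a subsequence along which $\mu^l$ and $\tilde\mu^l$ converge weakly to probability distributions $\mu$ and $\tilde\mu$, and the break points of $\tilde m^l$ converge in $[-\infty,\infty]$.

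The sets $\tilde A^l(y)$ have at most $2j$ jumps. By a diagonal argument, we may assume that, for each rational $y$, their indicators converge outside a finite set to the indicator of a step set $\tilde A(y)$.

Let $[-T,T]$ contain the finite limits of the break points. On any compact interval outside $[-T,T]$, the function $\tilde m^l$ is monotone for large $l$. Thus $\tilde A(y)$ has at most one jump on each side of $[-T,T]$.

For smooth, compactly supported $f$, the functions

$$z\mapsto\int f(v-z)I_{\tilde A^l(y)}(v)\,dv$$

are uniformly bounded and converge locally uniformly to the corresponding continuous function for $\tilde A(y)$. Hence $\int fg_{\tilde A^l(y),\tilde\mu^l}\to\int fg_{\tilde A(y),\tilde\mu}$. Similarly, $\int fg_{A(y),\mu^l}\to\int fg_{A(y),\mu}$. By (3.3), the two limits are equal. Lemma 1 now gives an $a$ such that $\tilde A(y)=A(y)-a$ for all rational $y$.

The classes defined by $\theta=\theta_j$ are closed. Therefore $A(y_0)-a\in\mathcal B_\theta$, and $A(y)-a\in\mathcal A_\theta$ for rational $y\in D$. The latter extends to all $y\in D$, because $\{m\le y\}$ is the decreasing limit of $\{m\le z\}$ as rational $z$ decreases to $y$. Thus $m(\cdot+a)$ fits $\theta_j$, a contradiction. ■

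*Proof of Theorem 3:* For each template fitted by a translate of $m$, fix one such translation. Let $\tau_n$ be the translation belonging to the selected template, or zero if there is none.

Fix $\eta>0$. By (2.8), there is $M$ such that $\int|z|\,\mu_n(dz)\le M$ with probability at least $1-\eta$ for large $n$. By Lemma 2, we can choose $j_0$ and $a$ such that $m(\cdot+a)$ fits $\theta_{j_0}$, $m$ has at most $j_0$ pieces, and $j_0\ge M+|a|$. By Lemma A2, for large $n$, the event

$$\int|z|\,\mu_n(dz)\le M,\qquad 3(2j_0+1)\,\delta_n(\infty)\le\varepsilon_n \tag{5.2}$$

has probability at least $1-2\eta$.

On this event, $j_0$ is accepted. Indeed, by Lemma 3, the pair consisting of $m(\cdot+a)$ and $\mu_n$ translated by $-a$ satisfies (5.1).

If any $j\le j_0$ is accepted on (5.2), Lemma 3 shows that the supremum in Lemma 5, with $\mu=\mu_n$, is at most $2\varepsilon_n$ for some pair in $\mathcal C_j$. For large $n$, Lemma 5 then implies that a translate of $m$ fits $\theta_j$.

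Thus, on (5.2), the selected template belongs to a fixed finite list, and each template in the list is fitted by a translate $m(\cdot+\tau)$. Apply Theorem 2 to each of them, with $\xi_i-\tau$ in place of $\xi_i$. By Markov's inequality, the empirical distribution of the $\xi_i-\tau$ belongs to $\mathcal P_{2(M+|\tau|)+2}$ on (5.2). Suitable $\rho$ and $\Lambda$ exist because $m$, and in (a) also $y$, are fixed. A union bound over the list, with $t$ large, completes the proof, since $\eta$ is arbitrary. ■

## VI. The Linear Subsystem

We return to (2.1). Fix $k\ge1$, and put $i_l=(k+1)l$ and $X_l=(U_{i_l},U_{i_l-k})$ for $l=1,\dots,n'$, where $n'=\lfloor n/(k+1)\rfloor$. Take $y_0$ and $N$ from the selected template. Minimize, within $1/n$,

$$\sup_{x\in\mathbb R^2}\left|\frac1{n'}\sum_{l=1}^{n'}I(X_l\le x)\big[I(Y_{i_l}\le y_0)-g_{B,\mu}(X_{l,1}+\lambda X_{l,2})\big]\right| \tag{6.1}$$

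over real $\lambda$, step sets $B$ with at most $N$ jumps, and distributions $\mu$. Inequalities between vectors are coordinatewise. Denote the resulting $\lambda$ by $\hat\lambda_k$.

*Theorem 4:* In (2.1), let $\sum|\lambda_j|<\infty$ and $n^{-1}\sum_{i\le n}|Z_i|=O_P(1)$, and let (2.6) and (2.7) hold. Then $\hat\lambda_k-\lambda_k=O_P(n^{-1/2})$ for every fixed $k$.

The theorem covers even characteristics with symmetric signals, for which the input and the output are uncorrelated. Its proof adapts the average derivative argument of Härdle and Stoker [12].

*Proof:* As in the proof of Theorem 3, it suffices to treat a fixed template fitted by a translate of $m$. In particular, $\nu_{A(y_0)}\ne0$.

Write $V_{i_l}=X_{l,1}+\lambda_kX_{l,2}+\zeta_l$. Let $\mathcal G_{l-1}$ be generated by the noise sequence and all $U_j$ with $j<i_l$ and $j\ne i_l-k$. These $\sigma$-fields increase. The vector $X_l$ is $\mathcal G_l$-measurable and independent of $\mathcal G_{l-1}$, while $\zeta_l$ is $\mathcal G_{l-1}$-measurable. The empirical distribution $\mu^*$ of the $\zeta_l$ has first absolute moment $O_P(1)$. Put

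$$G(u)=g_{A(y_0),\mu^*}(u_1+\lambda_ku_2),\qquad\hat G(u)=g_{\hat B,\hat\mu}(u_1+\hat\lambda_ku_2),$$

where $\hat B$ and $\hat\mu$ are the other minimizers of (6.1).

We argue as in Lemma 3. The term of (6.1) containing $Y$ is handled by Lemma A1 with $d=2$. The other term is a mixture of signed sums of at most $N+1$ indicators, each of a quadrant or of its intersection with a half-plane. These sets form a Vapnik–Chervonenkis class. For the i.i.d. vectors $X_l$, their empirical probabilities therefore converge uniformly at the rate $O_P(n^{-1/2})$ [20, Secs. 2.5 and 2.6]. Comparing the minimizer with $(\lambda_k,A(y_0),\mu^*)$, we get

$$\eta:=\sup_x\left|\int_{u\le x}(G-\hat G)(u)\,p(u_1)p(u_2)\,du\right|=O_P(n^{-1/2}).$$

Let $f_t(u)=\phi(t-u_1)\phi(u_2)$. The operator $\lambda\partial_1-\partial_2$ annihilates functions of $u_1+\lambda u_2$. Hence

$$(\hat\lambda_k-\lambda_k)\int G\,\partial_1f_t\,du=\int(G-\hat G)(\hat\lambda_k\partial_1f_t-\partial_2f_t)\,du. \tag{6.2}$$

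Integrating by parts in each variable, as in (3.3), we bound the right side by $C(1+|\hat\lambda_k|)\eta$ for $t$ in any fixed bounded interval.

The integral on the left equals $-(\nu_{A(y_0)}*\phi*\check\omega)(t)$. Here $\omega$ is the distribution of $\zeta+\lambda_kW$, where $\zeta$ and $W$ are independent, $\zeta$ has distribution $\mu^*$, and $W$ has density $\phi$. For large $M$, we have $\omega\in\mathcal P_M$ with probability as close to one as we wish. On that event, Lemma B1 shows that the integral exceeds a positive constant in absolute value for some $t$ in a fixed interval.

Thus $|\hat\lambda_k-\lambda_k|\le C(1+|\hat\lambda_k|)\eta$. Once $C\eta\le1/2$, this gives $|\hat\lambda_k-\lambda_k|\le2C(1+|\lambda_k|)\eta$. ■

## VII. Examples

In the following examples, $V_i=U_i+Z_i$ and the noise is i.i.d.

*Example 1 (the rate):* Let $U_i$ and $Z_i$ be standard normal, let $D=(-1,1)$, and let $m(v)=\gamma v$. The Kullback–Leibler divergence between the samples generated by $\gamma=1$ and $\gamma=1+n^{-1/2}$ is bounded in $n$. No test therefore separates them with vanishing error probabilities. Yet the two functions $m_D$ differ by at least a constant multiple of $n^{-1/2}$ in the uniform norm, under every translation. Hence no estimate has error $o_P(n^{-1/2})$ under both.

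*Example 2 (the tails):* Let $b\geq 0$ be a smooth unimodal bump supported in $[0,1]$. Take distinct $S,T>1$. Put $m(v)=b(v)+b(v-S)$ and $Z=Z^0-T\chi$, where $Z^0$ is normal and $\chi$ independently takes the values 0 and 1 with equal probabilities. For $y\ge0$,

$$P\{Y>y\mid U=u\}=\frac12\sum_{e,f\in\{0,1\}}P\{b(u+Z^0-eS-fT)>y\}.$$

The right side is symmetric in $S$ and $T$. Interchanging them changes the distance between the two bumps but leaves the distribution of the data unchanged. Thus (2.6) cannot be dropped from Theorems 1 and 3.

*Example 3 (the input):* Let $|U_i|\le1$, and let $Z_i$ be uniform on $[-10,10]$. Compare $m(v)=v$ with the function that equals $v$ outside $[-9,9]$ and interpolates linearly between $(-9,-9)$, $(-3,9)$, $(3,-9)$, and $(9,9)$. Both preserve Lebesgue measure on $[-9,9]$, where the conditional density of $V_i$ given $U_i$ is constant. The two systems therefore generate the same data. With a bounded input, even the invertibility of $m$ may be impossible to determine.

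## VIII. Final Remarks and Conclusion

Under the conditions of Section II, a Wiener system with internal noise can be identified at the parametric rate without invertibility and without knowledge of any distribution. The absence of output noise, assumed also in [8], is essential to our argument. It makes the event $\{Y_i\le y\}$ an exact statement about $V_i$, and so reduces each level to finitely many unknown points.

If a limit of $m$ at infinity lies inside the range of interest, the range can be split into intervals that avoid it. These may share one template, with a separate $\sigma$ for each. The proofs are unchanged, and all the estimates then have the same shift.

Some limitations remain. The constants come from compactness arguments and are not explicit. Theorem 2 is uniform over classes of systems, whereas Theorems 3 and 4 concern a fixed system. With a known template, the algorithm solves at most $n+1$ problems of the form (3.1) for each $k$. Each is a search over at most $2N$ real numbers, with a linear program in $\mu$ inside. The selection of the template is an exhaustive search, and we make no claim about its speed or its behavior in small samples.

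## Appendix A

The first lemma is a chaining bound for martingales, of the kind developed by van de Geer [19]. We use Freedman's inequality [6] in the following form. If the increments of a martingale starting at zero are bounded by one and their conditional variances sum to at most $w$, then its final value exceeds $\sqrt{2wu}+2u/3$ in absolute value with probability at most $2e^{-u}$.

*Lemma A1:* Let $d=1$ or $2$. Let $X_i\in\mathbb R^d$ be $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$, with independent coordinates of density $p$. Let $V_i=X_{i,1}+\xi_i$ if $d=1$, and $V_i=X_{i,1}+\lambda X_{i,2}+\xi_i$ if $d=2$, where $\xi_i$ is $\mathcal F_{i-1}$-measurable. Define $\delta_n(R)$ by (3.4), with $X_i$ in place of $U_i$. Then, for $t,R\ge1$,

$$P\{\delta_n(R)>C(t+\log R)\,n^{-1/2}\}\le e^{-t},$$

where $C$ depends only on $\sup p$.

*Proof:* By enlarging $R$ to an integer and taking left limits, it suffices to treat closed half-lines. Let $F$ be the distribution function of $p$. For $x\in[0,1]^d$ and $v\in[-R,R]\cup\{\infty\}$, put

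$$E_i(x,v)=\{F(X_{i,j})\le x_j\text{ for }j\le d,\ V_i\le v\},$$

$$Q(x,v)=\frac1n\sum_{i=1}^n\big[I(E_i(x,v))-P\{E_i(x,v)\mid\mathcal F_{i-1}\}\big].$$

Let $\Gamma_l$ be the grid of points whose finite coordinates are multiples of $2^{-l}$. It has at most $CR8^l$ points.

The conditional density of $V_i$ is bounded by $\sup p$. Rounding a point of $\Gamma_l$ down to $\Gamma_{l-1}$ therefore changes $E_i$ by an event of conditional probability at most $C2^{-l}$. Put $u_l=t+\log R+C_1(l+1)$, with $C_1$ large. By Freedman's inequality and a union bound, with probability at least $1-e^{-t}$, all the resulting changes of $Q$ are bounded by

$$C\big(\sqrt{2^{-l}u_l/n}+u_l/n\big),\qquad l\ge1,$$

and the values of $Q$ on $\Gamma_0$ obey the same bound with $l=0$.

Summing up to $l_n=\lceil\frac12\log_2n\rceil$ gives $|Q|\le C(t+\log R)n^{-1/2}$ on $\Gamma_{l_n}$. Both averages in $Q$ are monotone in $(x,v)$, and the second varies by at most $C2^{-l_n}$ across a cell of this grid. The bound thus extends to all $(x,v)$. ■

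*Lemma A2:* Under (2.8), $\delta_n(\infty)=O_P(n^{-1/2}\log n)$.

*Proof:* By Markov's inequality,

$$\pi_n:=\frac1n\sum_{i=1}^nP\{|V_i|\ge n\mid\mathcal F_{i-1}\}\le\frac1n\Big(E|U_1|+\frac1n\sum_{i=1}^n|\xi_i|\Big)=O_P(1/n).$$

The fractions of the $V_i$ in $(-\infty,-n]$ and in $(n,\infty)$ are each at most $\pi_n+\delta_n(n)$. A half-line with endpoint outside $[-n,n]$, or else its complement, is contained in one of these two sets. Hence $\delta_n(\infty)\le2\delta_n(n)+\pi_n$, and Lemma A1 applies. ■

## Appendix B

The use of divided differences to describe colliding spikes in the next proof follows Batenkov and Yomdin [2].

*Lemma B1:* For all $s,R,M$, there are $L$ and $C$ such that

$$\|\Delta\|_{(s)}\le C\sup_{|t|\le L}|(\Delta*\phi*\check\mu)(t)|$$

for every $\mu\in\mathcal P_M$ and every signed measure $\Delta$ supported on at most $s$ points of $[-R,R]$.

*Proof:* Choose distinct $x_1,\dots,x_s\in[-R,R]$ containing the support of $\Delta$. Newton's interpolation formula gives

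$$\int\psi\,d\Delta=\sum_{k=1}^sc_k\,\psi[x_1,\dots,x_k],\qquad c_k=\int\prod_{j<k}(v-x_j)\,\Delta(dv), \tag{B.1}$$

where the brackets denote divided differences. By the Hermite–Genocchi formula, $\psi[x_1,\dots,x_k]$ is an average of $\psi^{(k-1)}/(k-1)!$ over the convex hull of the nodes. It extends continuously to coinciding nodes. In particular, $\|\Delta\|_{(s)}\le\sum|c_k|$, so it suffices to bound this sum.

If no $L$ and $C$ do so, there are $\Delta_l$ and $\mu^l\in\mathcal P_M$ with

$$\sum_k|c_k^l|=1,\qquad\sup_{|t|\le l}|(\Delta_l*\phi*\check\mu^l)(t)|\le1/l.$$

Along a subsequence, the coefficients and the nodes converge, and $\mu^l$ converges vaguely to a finite measure $\mu$ with $\mu([-M,M])\ge1/M$. The functions $\phi*\check\mu^l$ and all their derivatives then converge locally uniformly.

Let $T$ be the compactly supported Schwartz distribution defined by the sum in (B.1) with the limiting coefficients and nodes. Passing to the limit gives $T*\phi*\check\mu=0$, so $T=0$ by (2.9). But if $k$ is the first index with $c_k\ne0$, then $T$ takes the value $c_k$ on the monomial $v^{k-1}$. This is a contradiction. ■

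*Lemma B2:* Let a step set $A$ have jumps $a_1<\dots<a_k$ with $a_{j+2}-a_j\ge\rho$, where $0<\rho\le1$. Let $w_j$ be the smaller of one and the distance from $a_j$ to the nearest other jump. Let $\tilde A$ have at most $k$ jumps, agree with $A$ near $-\infty$, and satisfy $\|\nu_A-\nu_{\tilde A}\|_{(s)}\le\eta$.

There are $c,C>0$, depending only on $\rho$ and $s$, with the following property. If $\eta\le c\min_jw_j$, then $\tilde A$ has exactly $k$ jumps $\tilde a_1<\dots<\tilde a_k$, and $|\tilde a_j-a_j|\le C\eta/w_j$ for all $j$.

*Proof:* The case $k=0$ is trivial. Put $r=\rho/10$. Group two consecutive jumps into a pair if they are closer than $5r$, and leave the others single. No jump belongs to two pairs, and distinct groups are at least $5r$ apart. For a group $K$, let $K^t$ be the open $t$-neighborhood of its convex hull.

All test functions below have supports and derivatives bounded in terms of $\rho$ and $s$. For such a function $f$, testing $\nu_A-\nu_{\tilde A}$ against $\int_v^\infty f$ gives

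$$\left|\int f\,(I_A-I_{\tilde A})\,dv\right|\le C\eta. \tag{B.2}$$

The indicator $I_A$ is constant on each of the two components of $K^{2r}\setminus K^r$. Apply (B.2) to a nonnegative bump supported in either component. For small $c$, each component contains points at which $I_{\tilde A}=I_A$. If $K$ is a single jump, this forces a jump of $\tilde A$ in $K^{2r}$.

Let $K=\{a,a+w\}$ be a pair. Passing to complements if necessary, assume that $A\cap K^{2r}=[a,a+w)$. Take $f\ge0$ supported in $K^r$ and equal to one on $[a,a+w]$. By (B.2),

$$\int fI_{\tilde A}\,dv\ge w-C\eta>0.$$

Thus $\tilde A$ meets $K^r$, while both components of $K^{2r}\setminus K^r$ contain points outside $\tilde A$. This forces two jumps of $\tilde A$ in $K^{2r}$.

The sets $K^{2r}$ are disjoint, and $\tilde A$ has at most $k$ jumps. It therefore has exactly as many jumps in each $K^{2r}$ as $A$ has, and none elsewhere. Their signs match, because the sets agree near $-\infty$.

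Finally, let $a$ be the first point of $K$. Multiply $v-a$ and $(v-a)^2$ by a cutoff that equals one on $K^{2r}$ and vanishes outside $K^{3r}$, and use the products as test functions. For a single jump, we get $|\tilde a-a|\le C\eta$. For a pair, with corresponding jumps $\tilde a$ and $\tilde a+\tilde w$, we get

$$|\tilde w-w|\le C\eta,\qquad|2\tilde w(\tilde a-a)+\tilde w^2-w^2|\le C\eta.$$

For small $c$, we have $\tilde w\ge w/2$. Hence both jumps are displaced by at most $C\eta/w$. ■

## References

[1] E.-W. Bai and J. Reyland, "Towards identification of Wiener systems with the least amount of a priori information: IIR cases", *Automatica*, vol. 45, pp. 956–964, 2009.

[2] D. Batenkov and Y. Yomdin, "Geometry and singularities of the Prony mapping", *Journal of Singularities*, vol. 10, pp. 1–25, 2014.

[3] P.-A. Chiappori, I. Komunjer, and D. Kristensen, "Nonparametric identification and estimation of transformation models", *Journal of Econometrics*, vol. 188, pp. 22–39, 2015.

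[4] P. L. Davies and A. Kovac, "Local extremes, runs, strings and multiresolution", *Annals of Statistics*, vol. 29, pp. 1–65, 2001.

[5] A. Delaigle, P. Hall, and P. Qiu, "Nonparametric methods for solving the Berkson errors-in-variables problem", *Journal of the Royal Statistical Society, Series B*, vol. 68, pp. 201–220, 2006.

[6] D. A. Freedman, "On tail probabilities for martingales", *Annals of Probability*, vol. 3, pp. 100–118, 1975.

[7] W. Greblicki, "Nonparametric identification of Wiener systems", *IEEE Transactions on Information Theory*, vol. 38, pp. 1487–1493, 1992.

[8] W. Greblicki, "Nonparametric identification of Wiener systems by orthogonal series", *IEEE Transactions on Automatic Control*, vol. 39, pp. 2077–2086, 1994.

[9] W. Greblicki, "Nonparametric approach to Wiener system identification", *IEEE Transactions on Circuits and Systems I*, vol. 44, pp. 538–545, 1997.

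[10] W. Greblicki, "Nonparametric input density-free estimation of the nonlinearity in Wiener systems", *IEEE Transactions on Information Theory*, vol. 56, pp. 3575–3580, 2010.

[11] A. Hagenblad, L. Ljung, and A. Wills, "Maximum likelihood identification of Wiener models", *Automatica*, vol. 44, pp. 2697–2705, 2008.

[12] W. Härdle and T. M. Stoker, "Investigating smooth multiple regression by the method of average derivatives", *Journal of the American Statistical Association*, vol. 84, pp. 986–995, 1989.

[13] J. L. Horowitz, "Semiparametric estimation of a regression model with an unknown transformation of the dependent variable", *Econometrica*, vol. 64, pp. 103–137, 1996.

[14] S. Mulleti, K. Lee, and Y. C. Eldar, "Identifiability conditions for compressive multichannel blind deconvolution", arXiv:2001.00613, 2020.

[15] G. Mzyk, "A censored sample mean approach to nonparametric identification of nonlinearities in Wiener systems", *IEEE Transactions on Circuits and Systems II*, vol. 54, pp. 897–901, 2007.

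[16] M. Pawlak, Z. Hasiewicz, and P. Wachel, "On nonparametric identification of Wiener systems", *IEEE Transactions on Signal Processing*, vol. 55, pp. 482–492, 2007.

[17] H. Peić Tukuljac, A. Deleforge, and R. Gribonval, "MULAN: A blind and off-grid method for multichannel echo retrieval", arXiv:1810.13338, 2018.

[18] S. M. Schennach, "Regressions with Berkson errors in covariates—A nonparametric approach", *Annals of Statistics*, vol. 41, pp. 1642–1668, 2013.

[19] S. van de Geer, "Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes", *Annals of Statistics*, vol. 23, pp. 1779–1801, 1995.

[20] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes.* New York: Springer, 1996.

[21] J. Wolfowitz, "The minimum distance method", *Annals of Mathematical Statistics*, vol. 28, pp. 75–88, 1957.

[22] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification", *IEEE Transactions on Signal Processing*, vol. 43, pp. 2982–2993, 1995.

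[23] J. Ye and N. Duan, "Nonparametric $n^{-1/2}$-consistent estimation for the general transformation models", *Annals of Statistics*, vol. 25, pp. 2682–2717, 1997.
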